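# Sharp Limits on the Control of Dynamic Polarization in Minimally-Nonlinear Opinion Dynamics over Complete Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Minimally-Nonlinear Opinion Dynamics (M-NOD) of Kumar and Yao, overreacting agents on a uniformly weighted complete graph can lock into a period-2 polarization of amplitude $p$. Anchoring one agent was proposed as a remedy. This paper asks how far the long-run amplitude, measured over all $N$ agents, can be lowered by controlling $k$ of them, where $1\le k\le N-2$. Any feedback law is allowed, provided that it tolerates some disturbance, however small. Throughout the polarization range of the reactivity rate, we prove that the optimum is exactly $p$ for $k\le0.19N$ and exactly $p/\sqrt3$ for $k\ge N/2$. For large networks near the onset of polarization, we determine the entire limiting tradeoff. There, controlling any fraction $\kappa<1/3$ of the agents gives no reduction at all, and for $1/3\le\kappa\le1/2$ the optimal amplitude divided by $p$ tends to $(1-\kappa)/\sqrt{1-4\kappa+7\kappa^2}$. Explicit affine feedback laws match these bounds. Without disturbances, the lower bounds hold for almost every initial state under anchoring or any polynomial feedback.

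**Index Terms**—Opinion dynamics, polarization, fundamental limits of control, networked dynamical systems

## I. Introduction

A population whose members overreact to one another can disagree forever, even though each member tries to conform. Kumar and Yao [1] capture this effect by adding a cubic term to weighted averaging. On the complete graph, their model has a stable orbit on which two equal clusters exchange positions at every step, and each agent differs from its neighbors' average by the same amount $p$. They call this behavior dynamic polarization. Their Theorems 5–7 state that stable consensus returns if one fixes the opinion of one cluster, of one agent per cluster, or of a single agent.

The proofs of those three theorems assume that all uncontrolled agents hold one common opinion, and they establish local stability within that invariant subspace. Differences between uncontrolled agents remain unstable at consensus. Obstructions of this kind are well known. Symmetry destroys the controllability of leader–follower networks [2], [3], and it forces a minimum number of inputs for stabilization [4], [5]. Noise imposes further limits on linear control of coupled maps [6].

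These results concern the control of a linear system or of a neighborhood of a prescribed state. They do not say how much polarization a nonlinear controller can remove once consensus is out of reach. The cluster states of permutation-symmetric systems have also been studied in depth [7], [8], but in the absence of control. We know of no earlier determination of the best achievable amplitude for M-NOD or for a related globally coupled map.

The difficulty is the range of strategies that a lower bound must cover. A controller can regroup the population, act aperiodically, or push agents into the saturated part of their response, where nearby opinions contract. Indeed, no individual opinion gap needs to grow at every step. We therefore construct functions of many gaps that must increase for as long as the amplitude is too small, in the manner of Chetaev's instability theorem [9].

The main contribution concerns the optimal ratio $\rho^*$ of the long-run amplitude to $p$. The graph is complete and uniformly weighted, $k$ agents are controlled with $1\le k\le N-2$, and the control law must tolerate small disturbances. For every reactivity rate in the polarization range, we prove that $\rho^*=1$ if $k\le0.19N$ and that $\rho^*=1/\sqrt3$ if $k\ge N/2$. Thus a linear number of controlled agents achieves nothing, and $N-2$ of them achieve no more than $N/2$ do.

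Finally, for large networks near the onset of polarization, we find the limit of $\rho^*$ for every controlled fraction. In that regime, control first becomes useful at exactly one third of the population. At a fixed reactivity rate and intermediate fractions, we obtain explicit upper and lower bounds but not the exact value.

**Notations:** $\mathbf 1$, $\mathbf I$ and $\mathbf J$ are the all-ones vector, the identity matrix and the all-ones matrix. The mean of a vector $\mathbf y$ is $\bar y$, and its spread is $\max_i y_i-\min_i y_i$. For a time-dependent quantity $X$, we write $X^+$ for its next value and $\Delta X=X^+-X$. Throughout,
$$Q(x,y):=x^2+xy+y^2,\qquad h(b):=3b^2+(1-b)^2 .$$
Both functions are strictly convex. Also $h(0)=h(1/2)=1$, and $h$ increases from $1$ to $3$ on $[1/2,1]$.

## II. Problem Setup: Residual Polarization under Control

Let $\mathbf W=(\mathbf J-\mathbf I)/(N-1)$ and $\mathbf C=\mathbf I-\mathbf W$. Agents $1,\dots,n$ are *free* and the other $k=N-n$ agents are *controlled*. We always assume $n\ge2$ and $k\ge1$, and we put $\beta:=k/n$. The free agents follow M-NOD with a disturbance $\xi_i(t)$:
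$$v_i(t+1)=v_i(t)-\gamma(\mathbf C\mathbf v_t)_i+\gamma a(\mathbf C\mathbf v_t)_i^3+\xi_i(t),\tag{1}$$
where $a>0$. A *control law* sets the controlled opinions at time $t$ as arbitrary Borel functions of the past and of the current free opinions.

Put $\bar\gamma:=\gamma N/(N-1)$ and $\mu:=\bar\gamma-2$. The polarization range and the amplitude in [1, Theorem 2] are
$$0<\mu<1,\qquad p=\sqrt{\mu/(\bar\gamma a)} .$$
We assume this range throughout. The onset of polarization is the limit $\mu\to0$.

**Definition 1:** The *residual ratio* of a trajectory is $\limsup_{t\to\infty}\|\mathbf C\mathbf v_t\|_\infty/p$. The *optimal ratio* $\rho^*$ is the infimum of all $\rho$ with the following property. There exist a control law, an initial state and $\delta>0$ such that the residual ratio is at most $\rho$ for every disturbance with $|\xi_i(t)|\le\delta$.

Consensus has residual ratio $0$, and symmetric dynamic polarization has residual ratio $1$. Requiring $\delta>0$ excludes solutions that rely on exact coincidences, such as starting at consensus.

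Define the scaled disagreements $y_i:=\sqrt{\bar\gamma a}\,(\mathbf C\mathbf v)_i$, and let $\mathbf y=(y_1,\dots,y_n)$ collect those of the free agents. Since $(\mathbf C\mathbf v)_i=\frac N{N-1}(v_i-\bar v)$, the undisturbed dynamics give
$$y_i^+-y_j^+=-(y_i-y_j)\big(1+\mu-Q(y_i,y_j)\big),\qquad i,j\le n.\tag{2}$$
A continuous-time form of this factorization appears in [8]. The controller can assign any value to $\bar y$, and it has no other influence on $\mathbf y$.

The $N$ disagreements sum to zero, so those of the controlled agents sum to $-n\bar y$. Hence $\sqrt{\bar\gamma a}\,\|\mathbf C\mathbf v\|_\infty\le R$ implies
$$\|\mathbf y\|_\infty\le R,\qquad|\bar y|\le\beta R.\tag{3}$$
The converse holds when the controlled agents share one opinion. The amplitude $p$ corresponds to $R=\sqrt\mu$.

**Definition 2:** A sequence $\mathbf y(t)\in\mathbb R^n$ is *$R$-confined* if it satisfies (2) and (3) for all $t\ge0$ and the entries of $\mathbf y(0)$ are distinct. A number $\ell$ is a *barrier* if no $R$-confined sequence exists with $R<\ell\sqrt\mu$.

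Lemma 1 shows that a barrier limits performance both with and without disturbances.

**Lemma 1:** *Let $\ell$ be a barrier. The residual ratio is at least $\ell$ in each of the following cases.*

*(a) The trajectory is undisturbed, and no two free opinions ever coincide.*

*(b) The trajectory is undisturbed, the controlled opinions at each time are polynomials in $\mathbf v_0$, and $\mathbf v_0$ lies outside a Lebesgue-null set.*

*(c) The control law and the initial state are arbitrary, and the $\xi_i(t)$ are independent and uniform on $[-\delta,\delta]$ for some $\delta>0$. The bound then holds almost surely.*

*In particular, $\rho^*\ge\ell$. Moreover, given $\delta$ and $\ell'<\ell$, statement (c) holds with $\ell'$ for all weights $\mathbf W+\mathbf E$ with $\mathbf E\mathbf 1=\mathbf 0$ and $\|\mathbf E\|_\infty$ sufficiently small.*

**Proof:** See the Appendix. ∎

Case (b) includes running the network freely up to a given time and then freezing or anchoring the controlled agents, as in [1].

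**Problem Statement:** Determine $\rho^*$ by establishing barriers and by constructing control laws that match them.

## III. Main Results I: Lower Bounds over the Entire Polarization Range

The argument has two steps. Lemma 2 shows that a controller which keeps the amplitude low must keep the free agents in a short interval. Lemma 3 shows that a few controlled agents cannot do so.

**Lemma 2:** *Let $1/2\le b<1$ and $h(b)R^2<\mu$. Then every $R$-confined sequence has spread less than $2(1-b)R$ at all times.*

**Proof:** Write the extreme entries of $\mathbf y(t)$ as $s\pm r$ with $r\ge0$. Then $|s|\le R-r$, so
$$Q(s+r,s-r)=3s^2+r^2\le R^2h(1-r/R).$$
Suppose that $r\ge(1-b)R$. Then $1-r/R\in[0,b]$, and convexity bounds the right side by $h(b)R^2$. By (2), the spread grows by a factor of at least $1+\mu-h(b)R^2>1$. The same argument then applies at every later step, which contradicts (3). ∎

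Inside a short interval, the dynamics may still reorder the agents. We therefore measure dispersion in a way that ignores their labels. Let
$$P(\mathbf y):=\max_H\prod_{\{i,j\}\in H}|y_i-y_j|,$$
where $H$ ranges over the loopless multigraphs on $\{1,\dots,n\}$ in which every vertex has degree two. Each such $H$ has $n$ edges.

**Lemma 3:** *Let $D,U>0$ satisfy $D^2<4/3$ and*
$$\frac{D^2}{3}+\frac{12U^2}{4-3D^2}<\mu.\tag{4}$$
*Then there is $\chi>1$ such that (2) implies $P(\mathbf y^+)\ge\chi P(\mathbf y)$ whenever $\mathbf y$ has spread at most $D$ and $|\bar y|\le U$.*

**Proof:** Relabel the agents so that $y_1\le\dots\le y_n$.

(a) *Structure of a maximizer.* Among the maximizers in $P(\mathbf y)$, choose $H$ with the largest value of $\sum_{\{i,j\}\in H}|i-j|$. It contains no two edges $\{i_1,i_2\}$, $\{i_3,i_4\}$ with $i_1<i_2<i_3<i_4$. Otherwise, replacing them by $\{i_1,i_3\}$, $\{i_2,i_4\}$ would increase this sum without decreasing the product.

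Thus, for each $j$, one of the sets $\{1,\dots,j\}$ and $\{j+1,\dots,n\}$ contains no edge. Counting degrees shows that the smaller set contains none, and that exactly $2\min\{j,n-j\}$ edges join the two sets.

Keep this $H$ fixed. By (2),
$$P(\mathbf y^+)\ge P(\mathbf y)\prod_{\{i,j\}\in H}\big|1+\mu-Q(y_i,y_j)\big|.\tag{5}$$

(b) *Reduction to two clusters.* The sorted vectors with spread at most $D$ and mean in $[-U,U]$ form a polytope. In terms of the consecutive gaps and the mean, it is the product of a simplex and an interval. Each vertex therefore has mean $\pm U$, and either is constant or takes two values at distance $D$.

Each function $1+\mu-Q(y_i,y_j)$ with $\{i,j\}\in H$ is concave. If these functions are positive at the vertices, then they are positive on the polytope, and the sum of their logarithms is concave. It thus suffices to show that, at each vertex, they are positive and their product exceeds $1$.

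(c) *The vertices.* Up to an overall sign, a vertex takes a value $w$ on a fraction $1-q\ge1/2$ of the agents and the value $w+D$ on the rest. We allow $q=0$. Its mean $u=w+qD$ satisfies $|u|=U$. By (a), a fraction $\alpha:=2q$ of the edges have the factor $A$ and the others have the factor $B$, where
$$A=1+\mu-(3w^2+3wD+D^2),\qquad B=1+\mu-3w^2 .$$
With $e:=3w+D$, direct expansion gives
$$B-A=De,\qquad\alpha(A-1)+(1-\alpha)(B-1)=\mu-\frac{D^2-e^2}{3}-2ue .$$
Since $(A-1)(B-1)\ge-(B-A)^2/4$, we obtain
$$\begin{aligned}AB-\alpha B-(1-\alpha)A&=(A-1)(B-1)+\alpha(A-1)+(1-\alpha)(B-1)\\&\ge\mu-\frac{D^2}3+\Big(\frac13-\frac{D^2}4\Big)e^2-2ue\\&\ge\mu-\frac{D^2}3-\frac{12U^2}{4-3D^2}>0.\end{aligned}\tag{6}$$

Adding $\alpha(1-\alpha)$ to the left side shows that $(A-\alpha)(B-1+\alpha)>0$. This stays true when $w$, $D$ and $U$ are multiplied by a common factor in $[0,1]$, because (4) stays true. When that factor is $0$, we have $A=B=1+\mu$, and both brackets are positive. By continuity they are always positive, so $A,B>0$.

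Dividing (6) by $AB$ now gives $\alpha/A+(1-\alpha)/B<1$. The arithmetic–geometric mean inequality yields $A^\alpha B^{1-\alpha}>1$. Take $\chi$ to be the least value of $(A^\alpha B^{1-\alpha})^n$ over the finitely many vertices. This value does not depend on $H$, and (5) completes the proof. ∎

Theorem 1 combines the two lemmas.

**Theorem 1:** *The number $1/\sqrt3$ is always a barrier. If $1/2\le b<1$ and*
$$\beta^2\le\Big(b^2-\frac{(1-b)^2}9\Big)\Big(1-\frac{3\mu(1-b)^2}{h(b)}\Big),\tag{7}$$
*then $h(b)^{-1/2}$ is a barrier. In particular, $1$ is a barrier if $\beta^2\le(4-3\mu)/18$, and hence whenever $k\le0.19N$.*

**Proof:** Under (3), $Q(y_i,y_j)\le3R^2$. If $3R^2<\mu$, then (2) makes every nonzero gap grow geometrically, so no $R$-confined sequence exists.

Next assume (7), and suppose that an $R$-confined sequence exists with $h(b)R^2<\mu$. Put $D=2(1-b)R<1$ and $U=\beta R$. Then
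$$\begin{aligned}\frac{D^2}3+\frac{12U^2}{4-3D^2}&=R^2\Big(\frac43(1-b)^2+\frac{3\beta^2}{1-3(1-b)^2R^2}\Big)\\&\le R^2\Big(\frac43(1-b)^2+3b^2-\frac13(1-b)^2\Big)=h(b)R^2<\mu .\end{aligned}$$
By Lemma 2, Lemma 3 applies at every step. Since $P(\mathbf y(0))>0$, we get $P(\mathbf y(t))\to\infty$, which contradicts (3).

For $b=1/2$, condition (7) reads $\beta^2\le(4-3\mu)/18$. It holds when $k\le0.19N$, because $(19/81)^2<1/18$. ∎

**Remark 1:** The proof uses $k$ only through (3), so it also applies if we exempt the controlled agents from the objective. Take $\beta=1/\sqrt{18}$ in (3). In cases (a)–(c) of Lemma 1, suppose that the long-run amplitude of the *free* agents is below $p$. Then the disagreements of the controlled agents have a sum whose absolute value has limit superior at least $np/\sqrt{18}$. A single controlled agent must therefore repeatedly move a distance of order $Np$ from the population.

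## IV. Main Results II: The Sharp Lower Bound near the Onset of Polarization

For large networks and small $\mu$, condition (7) can essentially be replaced by $\beta<b$. Section V shows that this is optimal. The additional ingredient is the expansion of cross-ratios by monotone maps with negative Schwarzian derivative. This is a classical device, used for commonly driven interval maps in [10]. Here it forces the population to look like two clusters on average.

**Theorem 2:** *Fix $0<\beta_0<b<1$ with $b\ge1/2$. There is $c=c(\beta_0,b)>0$ such that $h(b)^{-1/2}$ is a barrier whenever $\beta\le\beta_0$ and $\mu+1/n\le c$.*

**Proof:** All implied constants depend only on $\beta_0$ and $b$. Suppose that an $R$-confined sequence exists with $h(b)R^2<\mu$. Put
$$\tau:=R^2<\mu,\qquad M:=\mu/R^2,\qquad\mathbf z(t):=(-1)^t\mathbf y(t)/R .$$
Theorem 1 gives $h(b)<M\le3$. Also $|z_i|\le1$ and $|\bar z|\le\beta_0$.

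Write $Q_{ij}=Q(z_i,z_j)\in[0,3]$. By (2), each step multiplies $z_j-z_i$ by $L_{ij}:=1+\tau(M-Q_{ij})$. For $c\le1/6$, this factor lies in $[1/2,3/2]$. We may therefore assume that $z_1<\dots<z_n$ at all times, and for $i\ne j$,
$$\Delta\log|z_j-z_i|=\tau(M-Q_{ij})+O(\tau^2).\tag{8}$$

Write $z_i=s+r\omega_i$, where $\omega_1=-1$ and $\omega_n=1$. Put $\sigma:=-\frac1n\sum_i\omega_i$, so that $\bar z=s-\sigma r$. The constraints and Lemma 2 give
$$0<r<1-b,\qquad|s|\le1-r,\qquad|s-\sigma r|\le\beta_0.\tag{9}$$
The departure from a two-cluster state is measured by
$$\eta:=\frac1n\sum_i(z_i-z_1)(z_n-z_i)=\frac{r^2}n\sum_i(1-\omega_i^2).$$
We construct three functions that are bounded above, and show that a combination of them increases by a fixed amount at every step.

(a) *Cross-ratios.* For $1\le i<n$, let
$$X_i:=\frac{(z_{i+1}-z_i)(z_n-z_1)}{(z_{i+1}-z_1)(z_n-z_i)}\in(0,1],\qquad\Gamma:=\frac1n\sum_{i<n}\log X_i\le0 .$$
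We have the identity
$$Q_{1,i+1}+Q_{in}-Q_{i,i+1}-Q_{1n}=(z_i-z_1)(z_n-z_{i+1}).$$
Moreover, $\sum_{i<n}(z_i-z_1)(z_{i+1}-z_i)\le4r^2\le1$. Hence (8) gives
$$\Delta\Gamma\ge\tau\big(\eta-1/n-O(\tau)\big).\tag{10}$$

(b) *Gaps between opposite ranks.* Put $i^*=n+1-i$ and
$$\Lambda:=\frac1n\sum_{i\ne i^*}\log|z_i-z_{i^*}|\le0 .$$
Expanding $Q$ gives
$$\frac1n\sum_{i=1}^nQ_{ii^*}=3s^2-6\sigma sr+\frac{r^2}n\sum_{i=1}^nQ(\omega_i,\omega_{i^*}).$$
If every $\omega_i$ is $\pm1$, then exactly a fraction $|\sigma|$ of the indices satisfy $\omega_i=\omega_{i^*}$. The last term then equals $(1+2|\sigma|)r^2$. In general, rounding each $\omega_i$ to the nearer of $\pm1$ preserves the order and moves $\omega_i$ by at most $1-\omega_i^2$. The last term is therefore $(1+2|\sigma|)r^2+O(\eta)$.

Define
$$F(\theta):=3s^2-6\theta sr+(1+2|\theta|)r^2 .$$
At most one index has $i=i^*$, so (8) yields
$$\Delta\Lambda=\tau\big(M-F(\sigma)+O(\eta+1/n+\tau)\big).\tag{11}$$

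(c) *A correction for the spread.* On $[0,1-b]\times[-1,1]$, define
$$\psi(r,\sigma):=\max\Big\{0,\ \frac{|\sigma|r}{1-\beta_0-r}-1\Big\},\qquad\Psi(r,\sigma):=\int_0^r\psi(x,\sigma)\,\frac{dx}x .$$
The denominator is at least $b-\beta_0$, and both functions vanish for $r\le(1-\beta_0)/2$. Both are thus bounded and Lipschitz.

To control the motion of $\sigma$, note that
$$1+\omega_i^+=(1+\omega_i)\frac{L_{1i}}{L_{1n}},\qquad L_{1i}-L_{1n}=\tau(z_n-z_i)(z_1+z_i+z_n).$$
Since $1+\omega_i=(z_i-z_1)/r$, this gives $\Delta\sigma=O(\tau\eta/r)$. The difference $\Psi(r^+,\sigma^+)-\Psi(r^+,\sigma)$ vanishes unless $r\ge(1-\beta_0)/3$, so it is $O(\tau\eta)$. Also,
$$\Psi(r^+,\sigma)-\Psi(r,\sigma)=\psi(r,\sigma)\log(r^+/r)+O(\tau^2).$$
Using $Q_{1n}=F(0)$ in (8), we obtain
$$\Delta\Psi=\tau\big(\psi\cdot(M-F(0))+O(\eta+\tau)\big).\tag{12}$$

(d) *Combination.* Let $\theta:=\sigma/(1+\psi)$. Since $F$ is affine between $0$ and $\sigma$,
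$$F(\sigma)+\psi F(0)=(1+\psi)F(\theta).$$
We claim that $F(\theta)\le h(\beta_0)$. Changing the signs of both $s$ and $\sigma$ if necessary, assume $\sigma\ge0$. Then $\theta r=\min\{\sigma r,\,1-\beta_0-r\}$. By (9),
$$\theta r-\beta_0\le\sigma r-\beta_0\le s\le\min\{\sigma r+\beta_0,\,1-r\}=\theta r+\beta_0 .$$
In addition, $(1+\theta)r\le1-\beta_0$. Therefore
$$F(\theta)=3(s-\theta r)^2+(1+2\theta-3\theta^2)r^2\le3\beta_0^2+(1-\beta_0)^2=h(\beta_0),$$
as claimed.

Adding (11) and (12), and using $\psi\ge0$ and $M>h(b)>h(\beta_0)$, we find a constant $K=K(\beta_0,b)>0$ with
$$\Delta(\Lambda+\Psi)\ge\tau\big(h(b)-h(\beta_0)-K(\eta+1/n+\tau)\big).$$
Adding $K$ times (10) cancels $\eta$:
$$\Delta(\Lambda+\Psi+K\Gamma)\ge\tau\big(h(b)-h(\beta_0)-O(1/n+\tau)\big).$$
For small $c$, the right side exceeds a positive number independent of $t$. But $\Lambda+\Psi+K\Gamma$ is finite at $t=0$ and bounded above. This is a contradiction. ∎

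## V. Optimal Control of Dynamic Polarization

### A. Amplitude Reduction via Offset Feedback

The matching strategy displaces the network average, so that the free agents operate where their response is weaker. The idea is related to vibrational control [11].

Split the free agents into groups $\mathcal G_1$ and $\mathcal G_2$ of sizes $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$, with mean opinions $m_1(t)$ and $m_2(t)$. For $b\in[0,1)$, put
$$R:=\sqrt{\mu/h(b)},\qquad s:=bR,\qquad r_*:=(1-b)R,$$
so that $3s^2+r_*^2=\mu$. Let $s_t$ repeat the pattern $s,s,-s,-s$. Every controlled agent announces the opinion
$$u_t=\frac1k\Big(N\,\frac{m_1(t)+m_2(t)}2-\sum_{i\le n}v_i(t)-\frac{(N-1)s_t}{\sqrt{\bar\gamma a}}\Big).\tag{13}$$
Theorem 3 gives the performance of this affine law.

**Theorem 3:** *Let $\beta'=k/n$ for even $n$, and let $\beta'=(k-1)/(n-1)$ for odd $n$. The laws (13) give the following bounds.*

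*(a) $\rho^*\le1$ in all cases.*

*(b) $\rho^*\le1/\sqrt3$ if $k\ge N/2$.*

*(c) $\rho^*\le h(\beta')^{-1/2}$ if $1/2<\beta'<1$ and $\mu\le3/4$.*

*In particular, $\rho^*<1$ if $k>(N+1)/3$ and $\mu\le3/4$.*

**Proof:** Law (13) makes the midpoint of the two group means of $\mathbf y$ equal to $s_t$. We can therefore write $y_i=s_t\pm r+e_i$, where the sign depends on the group and the $e_i$ sum to zero within each group. Let $f(y)=-(1+\mu)y+y^3$. By (2),
$$r^+=-r(1+\mu-3s_t^2-r^2)+O(\|\mathbf e\|^2),\qquad e_i^+=f'(s_t\pm r)\,e_i+O(\|\mathbf e\|^2).\tag{14}$$
Thus $\mathbf e=\mathbf 0$, $r=(-1)^tr_*$ is a periodic orbit.

*Amplitude.* On this orbit, $\|\mathbf y\|_\infty=s+r_*=R$. With $\iota=n\bmod2$, we also have
$$n|\bar y|\le ns+\iota r_*=\big((n-\iota)b+\iota\big)R .$$
This is at most $kR$ if $b\le\beta'$. In that case (3) holds, and the residual ratio is $h(b)^{-1/2}$.

*Stability.* The linearization of (14) along the orbit is diagonal. The multiplier of $r$ is $-(1-2r_*^2)$, which lies in $(-1,1)$ because $0<r_*^2\le\mu<1$. Over two consecutive steps with the same $s_t$, each $e_i$ is multiplied by
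$$\nu=f'(s+r_*)f'(s-r_*)=(1-2r_*^2)^2-36s^2r_*^2=1-(4+12\mu)r_*^2+16r_*^4 .$$
The middle expression shows that $\nu<1$. We obtain $\nu>-1$ with $b\le\beta'$ in each case as follows.

- For (a), take $b=0$. Then $s=0$ and $\nu\ge0$.
- For (b), we have $\beta'\ge1$. Let $b\uparrow1$. Then $r_*\to0$, $\nu\to1$ and $h(b)\to3$.
- For (c), take $b=\beta'$. Then $r_*^2\le\mu/4$. Since $\nu$ decreases in $r_*^2$ on $[0,\mu/4]$, we get $\nu\ge1-\mu-2\mu^2\ge-7/8$.

In each case, the four-step map of $(r,\mathbf e)$ is a contraction near the orbit in a suitable norm. Under disturbances bounded by a small $\delta$, trajectories that start nearby therefore eventually stay within $O(\delta)$ of the orbit. Their residual ratio is at most $h(b)^{-1/2}+O(\delta)$. Letting $\delta\to0$ proves (a)–(c).

Finally, $k>(N+1)/3$ implies $\beta'>1/2$, so either (b) or (c) applies. ∎

**Remark 2:** The controller can start from symmetric dynamic polarization. Choose the controlled agents as evenly as possible from the two clusters, and let $\mathcal G_1,\mathcal G_2$ be the remaining members of each. Then $\mathbf e=\mathbf 0$ and $|r|=\sqrt\mu$. By (14), one preliminary step with $3s_t^2=1-r_*/\sqrt\mu$ lands on the orbit, up to exchanging the groups. Nearby initial states land in its basin.

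### B. The Optimal Ratio

The first corollary is exact at every network size and throughout the polarization range.

**Corollary 1:** *For every $0<\mu<1$,*
$$\rho^*=1\quad\text{if }1\le k\le0.19N,\qquad\rho^*=\frac1{\sqrt3}\quad\text{if }\frac N2\le k\le N-2 .$$
*The first equality holds more generally whenever $\beta^2\le(4-3\mu)/18$.*

**Proof:** Combine Lemma 1, Theorem 1 and Theorem 3(a),(b). ∎

The second corollary gives the whole tradeoff near the onset.

**Corollary 2:** *Let $N\to\infty$ and $\mu\to0$ at any relative rate, with $1\le k\le N-2$ and $k/N\to\kappa$. Then*
$$\rho^*\longrightarrow\begin{cases}1,&0\le\kappa\le1/3,\\[1mm]\dfrac{1-\kappa}{\sqrt{1-4\kappa+7\kappa^2}},&1/3\le\kappa\le1/2,\\[3mm]1/\sqrt3,&1/2\le\kappa\le1.\end{cases}$$
*If $\kappa<1/3$, then eventually $\rho^*=1$ exactly.*

**Proof:** For $\kappa>1/2$, use Corollary 1. Otherwise $n\to\infty$, and both $\beta$ and $\beta'$ tend to $\beta_\infty=\kappa/(1-\kappa)$. Since
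$$h(\beta_\infty)=\frac{1-4\kappa+7\kappa^2}{(1-\kappa)^2},$$
Theorem 3 gives the upper bound.

For $\kappa=1/2$, the lower bound follows from Theorem 1. For $\kappa<1/2$, apply Theorem 2 with any $b\in[1/2,1)$ exceeding $\beta_\infty$ and any $\beta_0\in(\beta_\infty,b)$. Then let $b$ decrease to $\max\{1/2,\beta_\infty\}$. If $\kappa<1/3$, the choice $b=1/2$ is itself allowed, and it gives the barrier $1$. ∎

## VI. Numerical Illustration

We evaluate the proved bounds at the parameters used in [1], namely $N=58$, $a=0.6$ and $\gamma=2.4$. These give $\mu=42/95$ and $p\approx0.549$. No simulation is involved.

| Controlled agents $k$ | Optimal ratio $\rho^*$ | Source |
|---|---|---|
| 1 to 16 | exactly $1$ | Corollary 1 |
| 20 | between $0.898$ and $0.974$ | (7) with $b=0.60$; Theorem 3(c) |
| 24 | between $0.764$ and $0.796$ | (7) with $b=0.74$; Theorem 3(c) |
| 28 | between $0.613$ and $0.619$ | (7) with $b=0.94$; Theorem 3(c) |
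| 29 to 56 | exactly $1/\sqrt3\approx0.577$ | Corollary 1 |

The three interventions of [1] use $k=29$, $k=2$ and $k=1$. By Lemma 1(b), for almost every initial state, the first leaves at least 57.7% of the amplitude and the other two leave all of it.

## VII. Conclusion

This paper established limits on the control of dynamic polarization for M-NOD on the uniformly weighted complete graph, with at least two free agents and arbitrarily small disturbances. Controlling up to 19% of the agents cannot lower the long-run amplitude. Controlling half of them can lower it by a factor arbitrarily close to $\sqrt3$, and further agents add nothing. For large networks near the onset, the limiting tradeoff is explicit, and its first threshold is one third. The exact optimum at a fixed reactivity rate, between the two ranges of Corollary 1, remains open.

## VIII. Appendix: Proof of Lemma 1

Fix $R<\ell\sqrt\mu$. It suffices to show that (3) fails infinitely often, and then to let $R$ increase to $\ell\sqrt\mu$ along a sequence.

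(a) If (3) held from some time on, the tail of the trajectory would be $R$-confined.

(b) For free agents $i\ne j$, the gap $y_i(t)-y_j(t)$ is a polynomial in $\mathbf v_0$. Since $Q(y_i,y_j)\ge(y_i-y_j)^2/4$, equation (2) shows that a gap of at least $4$ never shrinks. The polynomial is therefore not identically zero, and its zero set is null. Outside the countable union of these sets, case (a) applies.

(c) Given the past, two free opinions lie within $\delta/n^2$ of each other at the next step with probability at most $1/n^2$. Hence there is $g>0$ such that, with conditional probability at least $1/2$, all gaps $|y_i-y_j|$ at the next step are at least $g$.

There is also an integer $T$ for which no sequence $\mathbf y(0),\dots,\mathbf y(T)$ has all initial gaps at least $g$, satisfies (3), and satisfies (2) up to errors of size $1/T$. Otherwise such sequences would exist for every $T$, and a diagonal subsequence would converge to an $R$-confined sequence.

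With a fixed positive probability, the disturbances of $T$ consecutive steps all produce errors of at most $1/(2T)$ in (2). Consequently, in each block of $T+1$ steps, (3) fails with conditional probability bounded below by a positive constant. Almost surely, it fails infinitely often.

For every control law, initial state and $\delta>0$, some admissible disturbance therefore gives residual ratio at least $\ell$. This proves $\rho^*\ge\ell$.

For the perturbed weights, choose $R\in(\ell'\sqrt\mu,\ell\sqrt\mu)$ and keep $\mathbf y$ defined through $\mathbf C$. Since $\mathbf E\mathbf 1=\mathbf 0$,
$$\|\mathbf E\mathbf v\|_\infty\le\|\mathbf E\|_\infty\|\mathbf C\mathbf v\|_\infty .$$
While $\sqrt{\bar\gamma a}\,\|\mathbf C\mathbf v\|_\infty\le R$, the perturbation thus adds an error $O(\|\mathbf E\|_\infty)$ to (2). For small $\mathbf E$, this error is at most $1/(2T)$, and the same argument shows that the amplitude bound fails infinitely often. Measuring the amplitude with $\mathbf C-\mathbf E$ in place of $\mathbf C$ changes it by a factor $1+O(\|\mathbf E\|_\infty)$, which preserves the bound $\ell'$ for small $\mathbf E$. ∎

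## References

[1] R. Kumar and N. Yao, "Analysis and consensus control of emergent dynamic polarization in minimally-nonlinear opinion dynamics," arXiv:2608.09724, 2026.

[2] H. G. Tanner, "On the controllability of nearest neighbor interconnections," in *Proc. IEEE Conf. Decision and Control*, 2004.

[3] A. Rahmani, M. Ji, M. Mesbahi, and M. Egerstedt, "Controllability of multi-agent systems from a graph-theoretic perspective," *SIAM J. Control Optim.*, vol. 48, no. 1, 2009.

[4] R. O. Grigoriev and M. C. Cross, "Controlling physical systems with symmetries," arXiv:chao-dyn/9707020, 1997.

[5] F. Lo Iudice, A. Di Meglio, F. Della Rossa, and F. Sorrentino, "Controlling consensus in networks with symmetries," arXiv:2005.11667, 2020.

[6] D. A. Egolf and J. E. S. Socolar, "Failure of linear control in noisy coupled map lattices," arXiv:chao-dyn/9712018, 1997.

[7] D. G. Aronson, M. Golubitsky, and M. Krupa, "Coupled arrays of Josephson junctions and bifurcation of maps with $S_N$ symmetry," *Nonlinearity*, vol. 4, pp. 861–902, 1991.

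[8] B. Fiedler, S. W. Haugland, F. P. Kemeth, and K. Krischer, "Global heteroclinic rebel dynamics among large 2-clusters in permutation equivariant systems," arXiv:2008.06944, 2020.

[9] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[10] A. Bonifant and J. Milnor, "Schwarzian derivatives and cylinder maps," arXiv:math/0610232, 2006.

[11] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, no. 4, 1980.
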